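\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\Fm}{\mathcal{F}_{\le m}}
\newcommand{\OSSB}{\texttt{OSSB}}

\title{Multimodal Bandits: The Regret of Tracking the Graves-Lai Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algorithm that solves the Graves-Lai problem of a Gaussian multimodal bandit at the empirical means and samples at the resulting rates, without forced exploration. This algorithm has been stated to be asymptotically optimal. We prove that its regret is never logarithmic. It is $\Theta(\ln^2 T)$ when the means are distinct, it is $T^{1/4+o(1)}$ when some means are equal but no two neighbors share a mean, and it can be linear when two neighbors do. No forced exploration schedule that depends only on time restores optimality.
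\end{abstract}

\section{Introduction}

A learner faces $K\ge 2$ arms, which are the vertices of a known tree $G$. In round $t$ she pulls an arm $k(t)\in[K]$ and receives its mean $\mu_{k(t)}$ plus independent standard Gaussian noise. The vector $\bmu$ is unknown and has a unique maximizer $k^\star$. Performance is measured by the regret
$$
R(\bmu,T)=\sum_{t\le T}\EE\big[\mu_{k^\star}-\mu_{k(t)}\big].
$$
An arm is a \emph{mode} if its mean is strictly larger than the mean of each of its neighbors. The learner is told that $\bmu$ has at most $m$ modes, where $m\ge2$.

The Graves-Lai problem prescribes how often an optimal learner should pull each suboptimal arm, and R\'eveillard and Combes~\cite{RC25} showed how to solve it for this model. The simplest way to use a solver is to run it on the empirical means, pull the arm that lags furthest behind its prescription, and pull the empirically best arm when no arm lags. This is the \OSSB{} algorithm of~\cite{CMP17} with both of its parameters set to zero. It is the bandit algorithm of~\cite{RC25}, whose Theorem~1 states that it is asymptotically optimal. We ask what its regret actually is.

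\section{Related work and contribution}

For unstructured bandits, the lower bound of~\cite{LR85} is attained by DMED~\cite{HT10} and IMED~\cite{HT15}. Both are built on the empirical version of that bound, and neither forces exploration. Forced exploration is also unnecessary in unimodal bandits~\cite{SMM20}, whose optimal regret was determined in~\cite{CP14}. Multimodal bandits were studied in~\cite{SM24} and in~\cite{RC25}, where the Graves-Lai problem is solved on trees and local search is shown to be suboptimal.

Algorithms that aim at the bound of~\cite{GL97} for general structures are given in~\cite{CMP17,DSK20,VG24}. In \OSSB{}~\cite{CMP17}, a parameter $\gamma$ inflates the rates, and a parameter $\varepsilon$ reserves for each arm a fraction $\varepsilon$ of the rounds that are not spent exploiting. Theorem~2 of~\cite{CMP17} concerns $\varepsilon,\gamma>0$. Under uniqueness and continuity assumptions, it bounds $\limsup_T R(\bmu,T)/\ln T$ by the Graves-Lai constant times a factor that tends to one as $\varepsilon,\gamma\to0$. The experiments of~\cite{CMP17} use $\varepsilon=\gamma=0$, and~\cite{RC25} quotes the theorem for these values. We know of no analysis of this case.

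It is well known that tracking estimated proportions may abandon an arm after unlucky first rewards~\cite{GK16}. The closest observation to ours is in~\cite{JDB22}, where the greediest Top Two rule for best arm identification is seen experimentally to behave poorly when suboptimal arms have equal means. The contrast between the typical regret of bandit algorithms and its heavy tail is studied in~\cite{FG22,FG25}. Our random walk estimates are variants of classical ones, and we include their proofs.

\textbf{Our contribution.} We determine the regret of \OSSB{} with $\varepsilon=\gamma=0$, both with the multimodal rates and with the classical rates that serve as a baseline in~\cite{RC25}.

\begin{center}
\begin{tabular}{lll}
\toprule
Instance & Multimodal rates & Classical rates\\
\midrule
All means distinct & $\Theta(\ln^2T)$ & $\Theta(\ln^2T)$\\
Equal means, but none along an edge & $T^{1/4+o(1)}$ & $T^{1/4+o(1)}$\\
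Equal means along an edge & at least $T^{1/4-o(1)}$, can be $\Theta(T)$ & $T^{1/4+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

In particular, Theorem~1 of~\cite{RC25} is false as stated. The solver of~\cite{RC25}, which is the main contribution of that paper, is unaffected, as is the theorem of~\cite{CMP17} for $\varepsilon,\gamma>0$. We also show that two natural repairs fail: giving the empirically best arm a rate as large as that of the second best, and adding forced exploration on any schedule that depends only on time.

\section{Tracking algorithms for multimodal bandits}\label{sec:tracking}

This section defines the algorithm and isolates the few properties of the rates that the analysis uses.

\paragraph{Notation.}
For $\bth\in\RR^K$, let $\mathcal M(\bth)$ be its set of modes, $\theta^\star=\max_k\theta_k$ and $\Delta_k(\bth)=\theta^\star-\theta_k$. Let $\Fm=\{\bth:|\mathcal M(\bth)|\le m\}$. When the entries of $\bth$ are distinct, we call its best arm the \emph{leader} $\ell$ and its second best arm the \emph{runner-up} $r$, and we write $\Delta_{(3)}$ for the gap of its third best arm. The smallest positive gap of $\bmu$ is $\Delta_{\min}$.

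Let $X_{k,i}$ be the $i$-th reward of arm $k$. The \emph{estimate} $\hat\mu_{k,i}$ is the average of the first $i$ of them. Set $Y_{k,i}=\hat\mu_{k,i}-\mu_k$ and $S_{k,i}=iY_{k,i}$. The \emph{count} $N_k(t)$ is the number of pulls of $k$ before round $t$, and $\hat\mu_k(t)=\hat\mu_{k,N_k(t)}$ is its current estimate. We write $\hat\mu^\star(t)$ and $\hat\Delta_k$ for the maximum and the gaps of $\hat\bmu(t)$. Estimates of different arms are almost surely distinct. Let
$$
\beta=\min\Big\{\tfrac14,\ \tfrac1{10}\min_{k,k':\mu_k\ne\mu_{k'}}|\mu_k-\mu_{k'}|\Big\}.
$$
The estimate $\hat\mu_{k,i}$ is \emph{bad} if $|Y_{k,i}|>\beta$ and \emph{good} otherwise. Positive constants $c,C$ may depend on $G$ and $\bmu$ and may change from line to line.

\paragraph{The Graves-Lai problem.}
For $\bth$ with unique maximizer $\ell$, the problem $P_{GL}(m,\bth)$ is
$$
\text{minimize}_{\bet\ge0}\ \ \bet^\top\bDe(\bth)\quad\text{subject to}\quad \sum_k\eta_k\frac{(\theta_k-\lambda_k)^2}{2}\ge1\ \text{ for all }\bla\in\mathcal B(m,\bth),
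$$
where $\mathcal B(m,\bth)=\{\bla\in\Fm:\lambda_\ell=\theta^\star<\lambda^\star\}$.\footnote{None of our arguments changes if $\bla$ is also required to have a unique maximizer.} Its value is denoted by $C(m,\bth)$. An algorithm is asymptotically optimal if $\limsup_TR(\bmu,T)/\ln T\le C(m,\bmu)$ on all instances $\bmu\in\Fm$.

\begin{definition}\label{def:adm}
A measurable map $\bth\mapsto\bet(\bth)\ge0$, defined on vectors with distinct entries, is \emph{admissible} if
\begin{enumerate}[label=(\roman*),nosep]
\item $\bet(\bth)$ depends on $\bth$ only through $\bDe(\bth)$, and $\eta_\ell(\bth)=0$;
\item $\bet(\bth)$ is feasible for $P_{GL}(\max\{m,|\mathcal M(\bth)|\},\bth)$;
\item $\bet(\bth)^\top\bDe(\bth)\le\sum_{k\ne\ell}2/\Delta_k(\bth)$.
\end{enumerate}
\end{definition}

The \emph{classical rates}, given by $\eta_k=2/\Delta_k^2$ for $k\neq\ell$, are admissible. So are the \emph{multimodal rates}, by which we mean any measurable selection of optimal solutions to the problem in (ii) that satisfies (i). The convention $\eta_\ell=0$ is that of~\cite{RC25}. Condition (ii) also says what to do when the empirical means have more than $m$ modes. Our lower bounds use the rates only at points of $\Fm$, so they do not depend on this choice.

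\paragraph{The algorithm.}
Algorithm~\ref{alg} takes admissible rates and a nondecreasing forced exploration schedule $f$ with positive integer values. Ties are broken by index, and $N_k/0=+\infty$. With $f\equiv1$, it pulls each arm once and then runs \OSSB{} with $\varepsilon=\gamma=0$.\footnote{The pseudo-code of~\cite{RC25} starts from zero estimates instead, which does not rescue its Theorem~1. On a path with three arms and $m=2$, the two versions agree from round $4$ on whenever the first reward of each arm is positive. For $\bmu=(1,2,3)$, this holds on all the events used to prove Proposition~\ref{prop:lb1}.}

\begin{algorithm}[h]
\caption{\OSSB{} with $\varepsilon=\gamma=0$ and schedule $f$}\label{alg}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\IF{$\min_kN_k(t)<f(t)$}
\STATE pull an arm with the smallest count \COMMENT{Forced round}
\ELSIF{$N_k(t)\ge\eta_k(\hat\bmu(t))\ln t$ for all $k$}
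\STATE pull the leader of $\hat\bmu(t)$ \COMMENT{Exploitation}
\ELSE
\STATE pull an arm minimizing $N_k(t)/\eta_k(\hat\bmu(t))$ \COMMENT{Exploration}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Proposition~\ref{prop:rates} shows that the runner-up controls exploration, whatever the tree and the number of modes.

\begin{proposition}\label{prop:rates}
(a) Admissible rates satisfy
$$
\eta_r\ge\frac2{\Delta_r^2},\qquad \eta_k\le\frac{2K}{\Delta_k\Delta_r}\ \text{ for }k\ne\ell,\qquad \eta_k\le\frac{2K}{\Delta_k\Delta_{(3)}}\ \text{ for }k\notin\{\ell,r\}.
$$
(b) If round $t$ explores an arm $k$ with count $i$, then $N_r(t)\ge i/K$ and $\hat\Delta_r\le\sqrt{2K\ln t/i}$. If moreover $N_r(t)\le i$, then $0<\hat\Delta_k\le K\sqrt{2\ln t/i}$.
\end{proposition}

\section{The regret of tracking the Graves-Lai solution}\label{sec:regret}

We first exhibit the events that make the regret large, and then show that no other event contributes more. The proofs are in Appendix~\ref{app:regret}.

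\subsection{Lower bounds}

\paragraph{A frozen leader.}
Exploration never pulls the leader, so the estimate of the leader is frozen while another arm lags. Suppose that the first reward of $k^\star$ exceeds the second best mean $\mu_a$ by a small amount $x$. With probability of order $x$, the estimate of $a$ never rises above this value. Arm $a$ then lags for about $x^{-2}\ln(1/x)$ rounds. Integrating over $x\ge T^{-1/2}$ suggests a regret of order $\int x^{-1}\ln(1/x)\,dx\asymp\ln^2T$. Proposition~\ref{prop:lb1} confirms this. Its proof uses only that the rates are feasible and vanish at the leader, so it also covers approximate solvers.

\begin{proposition}\label{prop:lb1}
If the means are distinct and $f(t)=o(\ln t)$, then $R(\bmu,T)\ge c\,e^{-f(T)\Delta_{\min}^2/2}\ln^2T$ for all large $T$.
\end{proposition}

\paragraph{A race between equal arms.}
Now let two suboptimal arms $a,b$ have the same mean $z$, and suppose that the first rewards of all other arms are low. The algorithm then keeps pulling whichever of $a,b$ is behind. With probability of order $T^{-1/4}$, the estimate of $b$ stays below $z$ for $\sqrt T$ pulls. When it finally crosses $z$, it overshoots by only $O(T^{-1/2})$ and freezes there. With probability of order $T^{-1/2}$, the estimate of $a$ stays below $z$ for $T$ pulls. The race then fills the whole horizon, which contributes $T\cdot T^{-3/4}$ to the regret.

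\begin{proposition}\label{prop:lb2}
If two arms have the same mean and $f(t)=o(\ln t)$, then $R(\bmu,T)\ge T^{1/4-o(1)}$.
\end{proposition}

\subsection{Matching upper bounds}

\begin{assumption}\label{ass}
The schedule is $f\equiv1$, and either no two neighbors have the same mean or the rates are classical.
\end{assumption}

\paragraph{Reduction to the initial period.}
Exploitation is not the source of the excess regret, even with $\gamma=0$. Define
$$
Z=\sum_{k}\ \sup_{i\ge1}\frac{(|S_{k,i}|-\beta i)_+^2}{2i}.
$$

\begin{proposition}\label{prop:exploit}
We have $\EE[e^Z]<\infty$. Under Assumption~\ref{ass}, if round $t$ exploits a suboptimal arm whose current estimate is good, then $t\le e^Z$.
\end{proposition}

Let $\rho$ be the largest $i$ for which some $\hat\mu_{k,i}$ is bad, or $0$ if there is none. This variable has an exponential tail. Let $\tau$ be the round in which $k^\star$ is pulled for the $(\rho+1)$-th time. After round $\tau$, the estimate of $k^\star$ is good forever.

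\begin{proposition}\label{prop:reduction}
Under Assumption~\ref{ass}, $R(\bmu,T)\le C\,\EE[\min(\tau,T)]+C\ln^2T$. On $\{\tau<\infty\}$, the number of suboptimal pulls in the first $T$ rounds is almost surely $O(\ln T)$.
\end{proposition}

\paragraph{Length of the initial period.}
The difficulty in bounding $\tau$ is that several frozen leaders may follow one another, each giving the next a head start. With distinct means, each of them must be a bad estimate that lies close to the mean of another arm. Keeping track of the three closest ones is enough to obtain the exact order.

\begin{proposition}\label{prop:ub1}
If $f\equiv1$ and the means are distinct, then $\PP(\tau>t)\le C\ln t/t$ for all $t\ge2$.
\end{proposition}

With equal means, good estimates can also serve as frozen leaders. We show that the value of the leader is essentially monotone, up to a bounded number of descents, and we argue by induction on this number.

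\begin{proposition}\label{prop:ub2}
Under Assumption~\ref{ass}, $\EE[\min(\tau,T)]\le T^{1/4+o(1)}$.
\end{proposition}

\paragraph{The resulting rates.}
Propositions~\ref{prop:lb1}, \ref{prop:reduction} and~\ref{prop:ub1} give part (i) of our main result. Propositions~\ref{prop:lb2}, \ref{prop:reduction} and~\ref{prop:ub2} give part (ii).

\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg} with admissible rates and $f\equiv1$, on any tree and any instance $\bmu\in\Fm$.
\begin{enumerate}[label=(\roman*)]
\item If the means are distinct, then $R(\bmu,T)=\Theta(\ln^2T)$, although the number of suboptimal pulls is almost surely $O(\ln T)$.
\item Otherwise $R(\bmu,T)\ge T^{1/4-o(1)}$. If no two neighbors have the same mean, or if the rates are classical, then $R(\bmu,T)=T^{1/4+o(1)}$.
\end{enumerate}
\end{theorem}

The excess regret comes from rare and very long runs, so it is easy to miss in simulations.

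\section{Plateaus and forced exploration}\label{sec:plateau}

This section treats equal means along an edge, and then two modifications of the algorithm. The proofs are in Appendix~\ref{app:plateau}.

\paragraph{Linear regret.}
Two neighbors with the same mean are not modes of $\bmu$, but one of them may be a mode of $\hat\bmu(t)$ in every round. This spurious mode uses up one of the $m$ modes allowed. The Graves-Lai solution then concludes that no mode is hidden elsewhere and becomes a local search strategy, which may never return to $k^\star$. This failure does not depend on how the rates are tracked.

\begin{theorem}\label{thm:linear}
Let $m=2$, let $G$ have the edges $\{1,2\}$, $\{2,3\}$ and $\{3,k\}$ for $4\le k\le7$, and let
$$
\bmu=(0,\,0,\,-100,\,-3,\,-103,\,-103,\,1)\in\mathcal F_{\le2}.
$$
Consider any algorithm that performs the forced rounds of Algorithm~\ref{alg} and, in every other round, pulls either the leader or an arm with positive rate in some optimal solution to $P_{GL}(2,\hat\bmu(t))$. Then $R(\bmu,T)\ge c\,e^{-Cf(T)}(T-f(T))$. In particular, the regret is linear when $f\equiv1$.
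\end{theorem}

On this instance the classical rates give regret $T^{1/4+o(1)}$, so using the structure makes \OSSB{} polynomially worse.

\paragraph{Giving the leader a positive rate.}
The entry $\eta_\ell$ plays no role in $P_{GL}$, so one could unfreeze the leader by giving it the rate of the runner-up. With equal means, this makes the regret nearly linear.

\begin{proposition}\label{prop:leader}
Modify admissible rates at the leader only, so that $\eta_\ell\ge\eta_r$. If two arms have the same mean and $f(t)=o(\ln t)$, then Algorithm~\ref{alg} has regret $T^{1-o(1)}$.
\end{proposition}

\paragraph{Forced exploration.}
A schedule that is $o(\ln t)$ leaves the lower bound of Proposition~\ref{prop:lb2} intact, and any other schedule is itself too costly.

\begin{corollary}\label{cor:forced}
Let $K\ge3$. For every tree, all admissible rates and every schedule $f$, Algorithm~\ref{alg} fails to be asymptotically optimal.
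\end{corollary}

The forced exploration of~\cite{CMP17} is outside the scope of this corollary, because it grows with the number of rounds spent exploring and so intensifies during a long race.

\section{Conclusion}

Tracking the empirical Graves-Lai solution of a Gaussian multimodal bandit without forced exploration has regret $\Theta(\ln^2T)$ or $T^{1/4+o(1)}$ on every instance without equal neighbors, and can have linear regret on the others. An exact solver therefore does not remove the need for a safeguard such as the parameter $\varepsilon$ of \OSSB{}. We have not determined the exponent of the multimodal rates on every instance with equal neighbors. We have also not analyzed the variant, used in the experiments of~\cite{RC25}, that recomputes the rates only at powers of two.

\appendix

\section{Estimates for Gaussian random walks}

Here $S_i$ is a random walk with standard Gaussian steps, $Y_i=S_i/i$, $W$ is a standard Brownian motion and $\zeta$ is a standard Gaussian variable. We use three elementary facts.
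\begin{enumerate}[label=(F\arabic*),nosep]
\item $(Y_i)_{i\ge1}$ has the same law as $(W(1/i))_{i\ge1}$, and as $(-W(1/i))_{i\ge1}$.
\item A Gaussian variable with variance one and nonpositive mean, conditioned to be nonnegative, is stochastically smaller than $|\zeta|$.
\item A Gaussian density $\varphi$ with any mean and variance $1/2$ or $1$ satisfies $\varphi(s)\le C\int_{s-1}^{s+1}\varphi$ for all $s$, with $C$ absolute.
\end{enumerate}
For $x\ge1$ let $\Lambda(x)=\ln(e+\ln x)\ge1$. The function $\Lambda(x)/\sqrt x$ is decreasing and $\Lambda(x)^2\le1+\ln x$. Hence $\Lambda(i)^2\le2\ln t$ whenever $i\le t$ and $t\ge3$.

\begin{lemma}\label{lem:corridor}
Fix $\alpha\in(0,1]$ and let $\psi(i)=\alpha\Lambda(i)/\sqrt i$. There is $c>0$ such that for all $x\in(0,1]$ and $n\ge1$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\PP(-\psi(i)\le Y_i<x\text{ for all }i\ge1)\ge cx$;
\item $\PP(Y_i<0\text{ for all }i\le n,\text{ and }|Y_i|\le\psi(i)\text{ for all }i\ge1)\ge c/\sqrt n$.
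\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi(u)=\psi(1/u)$ increases from $0$ to $\alpha$ on $[0,1]$. Let $B$ be a three-dimensional Brownian motion. By the law of the iterated logarithm, $|B(u)|/\phi(u)\to0$ almost surely as $u\to0$. So for small $u_0$, with positive probability $|B|\le\phi/4$ on $[0,u_0]$. Independently, with positive probability $|B-B(u_0)|\le\phi(u_0)/4$ on $[u_0,1]$. Hence $p=\PP(|B|\le\phi/2\text{ on }[0,1])>0$.

The law of $x+W$ on $[0,1]$, restricted to positive paths, has density $x/V(1)$ with respect to the law of the Bessel process $V=|(x,0,0)+B|$; see~\cite{RY99}. Since $V\le x+|B|$,
\begin{equation}\label{eq:bessel}
\PP\big(0<x+W(u)\le x+\phi(u)/2\text{ for all }u\in[0,1]\big)\ge px/2 .
\end{equation}
Taking $Y_i=-W(1/i)$ gives (a).

For (b), by monotonicity it suffices to treat large $n$. By the law of the iterated logarithm, the event that $|W|\le\phi/2$ on $[0,1/n]$ and $W(1/n)\ge n^{-1/2}$ has probability tending to $\PP(\zeta\ge1)$. On this event, apply~\eqref{eq:bessel} after time $1/n$ with $x=W(1/n)$. With conditional probability at least $p/(2\sqrt n)$, we get $0<W(u)\le\phi(1/n)/2+\phi(u-1/n)/2\le\phi(u)$ on $[1/n,1]$.
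\end{proof}

\begin{lemma}\label{lem:persist}
Let $h\ge1$ be an integer, $v\ge h^{-1/2}$ and $0<y\le v$. Condition on $S_1,\dots,S_h$, and assume $|Y_h|\le v$. With $C$ absolute:
\begin{enumerate}[label=(\alph*),nosep]
\item if $n\ge h$ and $y\ge n^{-1/2}$, then $\PP(Y_i\le y\text{ for all }i\in(h,n])\le Chvy$;
\item $\PP(\text{for some }j>h,\ Y_j\ge-y\text{ and }Y_i\le y\text{ for all }i\in(h,j])\le Chv\sqrt y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $n<2h$ or $y>1$, then $hvy\ge1/2$ and there is nothing to prove. Otherwise let $n'=n-h\ge1/(2y^2)$. The walk $V_i=(h+i)y-S_{h+i}$ has drift $y$ and starts at or below $x=2hv$. By monotonicity we may start it at $x$. Let $\sigma$ be the first time it is negative. We must bound $\PP(\sigma>n')$. Optional stopping for the martingale $e^{-2yV_i}$ and (F2) give
$$
e^{-2yx}=\EE[e^{-2yV_\sigma};\sigma<\infty]\le\PP(\sigma<\infty)\,\EE[e^{2y|\zeta|}]\le\PP(\sigma<\infty)\,e^{Cy}.
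$$
Thus $\PP(\sigma=\infty)\le2yx+Cy\le Chvy$. Increasing events of independent variables are positively correlated~\cite{H60}, so
$$
\PP(\sigma=\infty)\ge\PP(\sigma>n')\,\PP(V_i\ge0\text{ for all }i\ge n').
$$
By (F1) and the reflection principle, the last factor is at least $\PP(|\zeta|\le y\sqrt{n'})\ge\PP(|\zeta|\le2^{-1/2})$.

(b) If $hy>1$ there is nothing to prove. Otherwise consider the numbers $J=2^sh\le1/y$ with $s\ge0$, and let $J^\star$ be the largest. Since $y\le J^{-1/2}\le v$, part (a) shows that $Y_i\le y$ on $(h,J]$ with probability at most $ChvJ^{-1/2}$. The case $j>J^\star$ therefore contributes at most $Chv\sqrt y$.

If $j\in(J,2J]$ with $J<J^\star$, then the walk $U_i=iy-S_i$ is nonnegative on $(h,j]$, and $U_j\in[0,4Jy]\subset[0,2]$. By (F3), from any position, the probability of stepping into $[0,4Jy]$ is at most $CJy$ times the probability of stepping into $[-1,3]$. From any point of $[-1,3]$, the next value is negative with probability at least $\PP(\zeta<-4)$. So the expected number of steps into $[-1,3]$ after time $J$, up to and including the first negative value, is bounded by an absolute constant. This block therefore contributes at most $ChvJ^{-1/2}\cdot Jy$. Summing over $J\le1/y$ proves (b).
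\end{proof}

\section{Proofs of Section~\ref{sec:tracking}}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
(a) Raise $\theta_r$ slightly above $\theta^\star$. If $r$ and $\ell$ are neighbors, then $r$ replaces $\ell$ as a mode. Otherwise the modes do not change. In both cases the number of modes is preserved, so feasibility gives $\eta_r\Delta_r^2/2\ge1$ in the limit. By Definition~\ref{def:adm}(iii), $\eta_k\Delta_k\le2K/\Delta_r$. Subtracting $\eta_r\Delta_r\ge2/\Delta_r$ from (iii) gives $\eta_k\Delta_k\le2K/\Delta_{(3)}$ for $k\notin\{\ell,r\}$.

(b) The explored arm is not the leader, and by (a)
$$
\frac{i\hat\Delta_k\hat\Delta_r}{2K}\le\frac i{\eta_k}\le\min\Big\{\ln t,\ \frac{N_r(t)\hat\Delta_r^2}2\Big\}.
$$
Hence $i\hat\Delta_k\hat\Delta_r\le2K\ln t$ and $i\hat\Delta_k\le KN_r(t)\hat\Delta_r$. The first two claims follow from $\hat\Delta_r\le\hat\Delta_k$. Multiplying the two inequalities gives $i^2\hat\Delta_k^2\le2K^2N_r(t)\ln t$, which proves the last claim.
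\end{proof}

\section{Proofs of Section~\ref{sec:regret}}\label{app:regret}

Every round that is not forced has $t\ge K+1\ge3$.

\subsection{Proof of Proposition~\ref{prop:lb1}}

Let $a$ be the second best arm, $n_0=f(T)$ and $x=\hat\mu_{k^\star,n_0}-\mu_a$. For $3\le n\le T$, let $E_n$ be the event that $0<x\le\beta\sqrt{\ln n/n}$ and, for all $i\ge1$,
$$
-\beta\Lambda(i)/\sqrt i\le Y_{a,i}<x\qquad\text{and}\qquad|Y_{k,i}|\le\beta\ \text{ for }k\notin\{a,k^\star\}.
$$
The density of $x$ on $(0,\beta]$ is at least $e^{-n_0\Delta_{\min}^2/2}/\sqrt{2\pi}$. Apply Lemma~\ref{lem:corridor}(a) to arm $a$ and Lemma~\ref{lem:corridor}(b) to the remaining suboptimal arms, and integrate over $x$. This gives
$$
\PP(E_n)\ge c\,e^{-n_0\Delta_{\min}^2/2}\ln n/n .
$$

On $E_n$, consider a round $t\le n$ with $N_{k^\star}(t)=n_0$. If the round is forced, it does not pull $k^\star$. Otherwise the entries of $\hat\bmu(t)$ are ordered as those of $\bmu$, so $k^\star$ is the leader and $a$ is the runner-up. Since $\ln t/t$ decreases for $t\ge3$,
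$$
\sqrt{N_a(t)}\,\hat\Delta_a\le x\sqrt t+\beta\Lambda(N_a(t))\le\beta(1+\sqrt2)\sqrt{\ln t}<\sqrt{2\ln t}.
$$
By Proposition~\ref{prop:rates}(a) the round explores, so again it does not pull $k^\star$. Hence on $E_n$, arm $k^\star$ is pulled at most $n_0$ times in the first $n$ rounds. The number of suboptimal pulls is therefore at least $\sum_{n=n_0+2}^T\mathbf 1_{E_n}$. Taking expectations concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lb2}}\label{app:lb2}

Let $\mu_a=\mu_b=z$ with $a\ne b$. Both arms are suboptimal. Take $T$ large and set $\psi(i)=\Lambda(i)/(4\sqrt i)$ and $A=\sqrt K\Lambda(T)$. Let $d_k$ be the distance in $G$ from $k$ to $\{a,b\}$, and let $\sigma=\min\{i:Y_{b,i}\ge0\}$, which is almost surely finite. Define three independent events:
\begin{align*}
E_0&=\{X_{k,i}\in z-A/\sqrt i-2d_k+[0,1]\text{ for all }k\notin\{a,b\},\ i\le f(T)\},\\
E_a&=\{-\psi(i)\le Y_{a,i}<0\text{ for all }i\le T\},\\
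E_b&=\{\sigma>4\sqrt T,\ \ S_{b,\sigma}\le1,\ \ Y_{b,i}\ge-\psi(i)\text{ for all }i<\sigma\}.
\end{align*}
Each condition in $E_0$ has probability at least $e^{-C(1+A^2/i)}$, so
$$
\PP(E_0)\ge\exp\big(-Cf(T)-CA^2\ln(ef(T))\big)=T^{-o(1)}.
$$
Lemma~\ref{lem:corridor}(b) gives $\PP(E_a)\ge cT^{-1/2}$. Given $\sigma$ and the earlier rewards of $b$, (F2) shows that $S_{b,\sigma}\le1$ with probability at least $1/2$. So Lemma~\ref{lem:corridor}(b) also gives $\PP(E_b)\ge cT^{-1/4}$.

We claim that on $E_0\cap E_a\cap E_b$, during the first $T$ rounds, arms outside $\{a,b\}$ are pulled only in forced rounds, and $b$ is pulled at most $\sigma$ times. We argue by induction on the round $t$. A forced round preserves the claim because $\sigma>f(T)$.

If round $t$ is not forced, all arms outside $\{a,b\}$ have count exactly $f(t)$. Their estimates are at most $z-1-A/\sqrt{f(t)}$ and decrease with $d_k$. The estimates of $a$ and $b$ are at least $z-1/4$. So the modes of $\hat\bmu(t)$ lie in $\{a,b\}$, and Proposition~\ref{prop:rates}(a) gives
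\begin{equation}\label{eq:parked}
N_k(t)/\eta_k\ge A^2/(2K)=\Lambda(T)^2/2\qquad\text{for }k\notin\{a,b\}.
\end{equation}
The leader has estimate at most $z+1/\sigma\le z+1/(4\sqrt T)$. Hence the runner-up $r\in\{a,b\}$, whose count we denote by $i$, satisfies $\sqrt i\,\hat\Delta_r\le1/4+\Lambda(i)/4\le\Lambda(i)/2$. It follows that
$$
i/\eta_r\le\Lambda(i)^2/8<\min\{\ln t,\Lambda(T)^2/2\}.
$$
The round therefore explores $r$. If $N_b(t)=\sigma$, then $b$ is the leader and is not pulled. This proves the claim.

On this event $k^\star$ is pulled at most $f(T)$ times, so $R(\bmu,T)\ge\Delta_{\min}(T-f(T))\,T^{-3/4-o(1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:exploit}}

With $u=\beta\sqrt i$,
\begin{equation}\label{eq:expmoment}
\EE\Big[e^{(|S_{k,i}|-\beta i)^2/(2i)};\,|S_{k,i}|>\beta i\Big]=\frac2{\sqrt{2\pi}}\int_u^\infty e^{u^2/2-us}\,ds\le\frac{e^{-u^2/2}}u .
\end{equation}
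This is summable in $i$, and the arms are independent, so $\EE[e^Z]<\infty$.

For the second claim, let $\lambda_k$ be the projection of $\hat\mu_k(t)$ on $[\mu_k-\beta,\mu_k+\beta]$. Then $\bla$ agrees with $\hat\bmu(t)$ at the leader and has the unique maximizer $k^\star$. If no two neighbors have the same mean, $\bla$ has the same modes as $\bmu$, so $\bla\in\mathcal B(m,\hat\bmu(t))$ and the rates satisfy the constraint associated with $\bla$. The classical rates satisfy this constraint whatever the modes of $\bla$. Since the round exploits, $\ln t\le\sum_kN_k(t)(\hat\mu_k(t)-\lambda_k)^2/2\le Z$. \qed

\subsection{Proof of Proposition~\ref{prop:reduction}}

Let $D$ be the minimum of $\beta$ and of all distances between two bad estimates of different arms. For $k\ne k'$, the probability that $\hat\mu_{k,i}$ and $\hat\mu_{k',j}$ are both bad and within $x$ of each other is at most $2e^{-i\beta^2/2}\cdot2x\sqrt j\,e^{-j\beta^2/2}$. Summing gives $\PP(D\le x)\le Cx$.

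Suppose that a round $t\in(\tau,T]$ explores a suboptimal arm $k$ whose estimate is good. Then $\hat\Delta_k\ge\beta$. If $k$ is the runner-up, Proposition~\ref{prop:rates}(a) gives $N_k(t)\le2K\ln T/\beta^2$. Otherwise, note that the three best estimates include those of two suboptimal arms. Either one of these two is good, and its gap is at least $\beta$, or both are bad. In both cases $\hat\Delta_{(3)}\ge D$, so $N_k(t)\le2K\ln T/(\beta D)$.

At most $K(\rho+1)$ pulls are forced or concern an arm whose estimate is bad. Together with Proposition~\ref{prop:exploit}, this bounds the number of suboptimal pulls by
$$
\min(\tau,T)+K(\rho+1)+e^Z+\min(T,C\ln T/D).
$$
The last term has expectation $\int_0^T\PP(D<C\ln T/u)\,du=O(\ln^2T)$. Both claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:ub1}}\label{app:ub1}

Let $w_i=C_0\sqrt{\ln(ei)/i}$, where $C_0\ge8$ is such that $w_i/2\ge K\sqrt{2\ln(Ki+1)/i}$ for all $i\ge1$. This sequence is decreasing. Let $\Gamma$ be the least integer $g\ge e^Z$ such that $w_g\le\beta$ and $|Y_{k,i}|\le w_i/2$ for all $k$ and all $i\ge g$. Then $\Gamma>\rho$ and $\Gamma\ge1024$. Proposition~\ref{prop:exploit} and Gaussian tails give $\PP(\Gamma\ge g)\le C/g$.

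The \emph{offset} of a bad estimate is its distance to the nearest mean of another arm. Let $\delta_1\le\delta_2\le\delta_3$ be the three smallest offsets, with the value $+\infty$ if there are too few bad estimates.

\paragraph{Step 1: small offsets are unlikely.}
We show that for $1\le d\le3$,
\begin{equation}\label{eq:offsets}
\PP(\delta_1\le x_1,\dots,\delta_d\le x_d,\ \Gamma\ge g)\le C\,x_1\cdots x_d\,g^{-2/3}.
\end{equation}
Let $A$ be an event that is increasing in the variables $|S_{k',i}|$, and let $A'$ be obtained by replacing one variable $|S_{k,j}|$ by $|S_{k,j}|+1$ in its definition. Given all other partial sums, $S_{k,j}$ is Gaussian with variance $1/2$. So (F3) gives, for any interval $J$ and any event $E$ determined by the other partial sums,
$$
\PP(A\cap E\cap\{S_{k,j}\in J\})\le C|J|\,\PP(A'\cap E).
$$
Take a union bound over $d$ distinct estimates $\hat\mu_{k_s,j_s}$ and the means that they approach. Each $S_{k_s,j_s}$ must lie in an interval of length $2j_sx_s$. Applying the last inequality $d$ times bounds each term of the union by
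$$
C\prod_{s\le d}(j_sx_s)\cdot\PP\big(\Gamma^+\ge g,\ |S_{k_s,j_s}|+1>\beta j_s\text{ for all }s\big).
$$
Here $\Gamma^+$ and $Z^+$ are defined like $\Gamma$ and $Z$, with every $|S_{k,i}|$ increased by one. We have $\EE[e^{0.9Z^+}]<\infty$, since each term of the corresponding series is finite and those with $i\ge2/\beta$ are bounded by~\eqref{eq:expmoment} with $\beta/2$ in place of $\beta$. Hence $\PP(\Gamma^+\ge g)\le Cg^{-0.9}$. By H\"older's inequality with exponents $4/3$ and $4$, the probability in the last display is at most $Cg^{-2/3}e^{-c\max_sj_s}$. Summing over the $j_s$ proves~\eqref{eq:offsets}.

Setting $S_{k,i}=0$ for all $k$ and all $i>h$ can only decrease $\Gamma$ and increase the $\delta_s$, and it changes none of them when $\Gamma\le h$. Therefore:
\begin{itemize}
\item[($*$)] On $\{\Gamma\le h\}$, an event of the form~\eqref{eq:offsets} coincides with a sub-event that is determined by the first $h$ rewards of each arm.
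\end{itemize}

\paragraph{Step 2: record rounds.}
Let $t_i$ be the first round that pulls an arm with count $i$, and call this arm $k_i$. Then $i<t_i\le Ki+1$, and all counts in round $t_i$ are at most $i$.

Suppose that $\tau>Kn+1$ and $\Gamma\le i\le n$. Then $k_i$ is suboptimal and its estimate is good, so round $t_i$ explores by Proposition~\ref{prop:exploit}. By Proposition~\ref{prop:rates}(b), the estimate $p_i$ of the leader exceeds $\hat\mu_{k_i,i}$ by at most $w_i/2$. Thus $|p_i-\mu_{k_i}|\le w_i\le\beta$. The means are distinct, so $p_i$ is a bad estimate with offset at most $w_i$. It determines $k_i$, and $Y_{k_i,i}$ is smaller than its offset.

\paragraph{Step 3: the last frozen leader.}
Let $n\ge2$, and let $I$ be the least integer with $I\ge\Gamma$ and $w_I<\delta_2$. If $I>n/2$, then $\Gamma>n/2$ or $\delta_2\le w_{\lfloor n/2\rfloor}$, which has probability at most $Cw_n^2$.

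Now assume that $I\le n/2$ and $\tau>Kn+1$. Let $h\le n$ be the power of two with $h/2<I\le h$. For all $i\in[h,n]$, $p_i$ is the estimate with offset $\delta_1$. Hence $\delta_1\le w_n$, and some arm $k$ satisfies
\begin{equation}\label{eq:last}
|Y_{k,h}|\le w_h\quad\text{and}\quad Y_{k,i}\le w_n\text{ for all }i\in(h,n].
\end{equation}
Given the first $h$ rewards of each arm, \eqref{eq:last} has probability at most $Chw_hw_n$ by Lemma~\ref{lem:persist}(a).

\paragraph{Step 4: the head start.}
Let $g_s=\lceil h^{s/5}\rceil$, so that $g_4\le h/2$. In addition to $\delta_1\le w_n$, one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item $\Gamma>h/2$;
\item $\delta_2\le w_{h/2}$ and $\Gamma>g_1$;
\item $\delta_2\le w_{h/2}$ and $\delta_3\le w_{g_1}$;
\item $\delta_2\le w_{h/2}$, $\Gamma\le g_1$ and $\delta_3>w_{g_1}$.
\end{enumerate}
By~\eqref{eq:offsets}, the first three cases have probabilities at most $Cw_nh^{-2/3}$, $Cw_nw_hh^{-2/15}$ and $Cw_nw_hw_{g_1}$.

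In case (iv), only two estimates can occur as $p_i$ for $i\in[g_1,g_4]$. Each is current during an interval of rounds, and the smaller one cannot lead while the larger one is current. So $p_i$ changes at most twice, and it is constant on $(g_s,g_{s+1}]$ for some $s\in\{1,2,3\}$. Some arm $k$ then has $|Y_{k,g_s}|\le w_{g_s}$ and $Y_{k,i}\le w_{g_{s+1}}$ on this range. By Lemma~\ref{lem:persist}(a), this has probability at most $Ch^{-1/10}\ln h$ given the first $g_1$ rewards of each arm. By~\eqref{eq:offsets}, and by ($*$) with $g_1$ in place of $h$, case (iv) has probability at most $Cw_nw_hh^{-1/10}\ln h$.

Using ($*$) in cases (i)--(iii), all four cases imply an event that is determined by the first $h$ rewards of each arm and has probability at most $Cw_nh^{-0.55}$. Together with Step~3,
$$
\PP(\tau>Kn+1)\le Cw_n^2\Big(1+\sum_{h\in\{1,2,4,\dots\}}h^{0.45}w_h\Big)\le Cw_n^2 .
$$
This proves the proposition. \qed

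\subsection{Proof of Proposition~\ref{prop:ub2}}

Fix $\xi\in(0,1)$, take $T$ large, and set
$$
L=\ln T,\qquad H=\lceil T^\xi\rceil,\qquad v_i=2KL/\sqrt i,\qquad\mathcal D=\{H,2H,4H,\dots\}.
$$
The symbol $\lesssim$ hides a factor $CL^C$, where $C$ may depend on $\xi$. Let $\tau'$ be the round in which $k^\star$ is pulled for the $\lceil L^2\rceil$-th time. We distinguish three kinds of rounds.
\begin{itemize}[nosep]
\item A \emph{mistake} exploits a suboptimal arm with count at least $L^2$.
\item A \emph{heavy round} explores an arm with count at least $H$.
\item A \emph{descent} is a heavy round in which $\hat\mu^\star$ is smaller than in the previous heavy round.
\end{itemize}
Let $d(t)$ be the number of descents in $[1,t]$ that come after all mistakes in $[1,t]$. Define
$$
F_j(t)=\PP(\tau'>t,\ d(t)\le j),\qquad F_{-1}=0 .
$$

\paragraph{Step 1: a good event.}
Let $H_s=H^{8^{-s}}$ for $0\le s\le K+1$. For $h\in\{H_1,\dots,H_{K+1}\}$, call $\hat\mu_{k,i}$ \emph{$h$-near} if $i<h$ and it lies within $h^{-3}$ of one of the means. Given the earlier rewards of $k$, this estimate has density at most $i$, so it is $h$-near with probability at most $2Kh^{-2}$. An arm therefore has $q_0$ or more $h$-near estimates with probability at most $(2K/h)^{q_0}$. This is at most $1/T$ for a suitable constant $q_0=q_0(\xi,K)$.

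Let $\Omega$ be the event that every arm has fewer than $q_0$ $h$-near estimates for each such $h$, that $\rho<L^2$, and that $|Y_{k,i}|\le L/\sqrt i$ for all $k$ and $i\le T$. Then $\PP(\Omega^c)\le C/T$, and $\tau\le\tau'$ on $\Omega$. On $\Omega$, if a round $t\le T$ explores an arm with count $i$, Proposition~\ref{prop:rates}(b) shows that its runner-up satisfies
\begin{equation}\label{eq:level}
N_r(t)\ge i/K\qquad\text{and}\qquad|\hat\mu^\star(t)-\mu_r|\le v_i .
\end{equation}
For a heavy round, call $\mu_r$ its \emph{level}. From such a round on, the estimates of the runner-up and of the explored arm are good. Since $v_H\le\beta$, the level is at least the mean of the explored arm, and levels are nondecreasing in time.

\paragraph{Step 2: there are few descents.}
We claim that on $\Omega$, an interval of rounds in $[1,T]$ that precedes $\tau'$ and contains no mistake contains at most $q=q(\xi,K)$ descents.

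Split the interval whenever a count crosses one of the $H_s$. This gives at most $K(K+2)+1$ periods. In each period, one of the $K+1$ ranges $[H_s,H_{s-1})$ contains no count. Write this range as $[h,h^8)$, and call an arm \emph{large} if its count is at least $h^8$. Split the period further at each pull that creates or replaces an $h$-near estimate. There are at most $2Kq_0$ such pulls.

In each resulting piece, let $M$ be the maximum of the current estimates that are $h$-near or belong to large arms. It can change only when a large arm is pulled. Since $h^8\ge L^2$, such a round explores. By~\eqref{eq:level} and $2KL/h^4\le h^{-3}$, its leader is large or has an $h$-near estimate. So $M=\hat\mu^\star$ in that round, and $M$ does not decrease because the leader is not pulled. Heavy rounds pull large arms, so only the first heavy round of a piece can be a descent. This proves the claim.

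\paragraph{Step 3: large counts are unlikely.}
For $y\le i\le T$ with $y,i\in\mathcal D$, let $\mathcal T_k(y,i)$ be the following event. We require $|Y_{k,u}|\le v_u$ for all $u\in[y,i]$, and that there be integers $y=u_0\le u_1\le\dots\le u_{q+1}=i$ with $Y_{k,u}\le v_{u_s}$ for all $s$ and all $u\in(u_{s-1},u_s]$. Then
\begin{equation}\label{eq:telescope}
\PP\big(\mathcal T_k(y,i)\mid X_{k,1},\dots,X_{k,y}\big)\lesssim\sqrt{y/i}.
\end{equation}
To see this, shrink each range $(u_{s-1},u_s]$ to the largest range $(h_s,n_s]$ with endpoints in $\mathcal D$, and discard it if nothing remains. Discarded ranges have $u_s\le4u_{s-1}$, and the others have $h_s/n_s\le4u_{s-1}/u_s$. So the product of $h_s/n_s$ over the remaining ranges is at most $4^{q+1}y/i$. By Lemma~\ref{lem:persist}(a), each remaining range contributes a conditional probability of at most $CL^2\sqrt{h_s/n_s}$. There are at most $(CL)^{2q+2}$ choices of endpoints, which gives~\eqref{eq:telescope}.

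\paragraph{Step 4: translation invariance.}
Let $x\ge K$ be an integer. Let $A$ be an event determined by the first $x$ rounds and unchanged when a common constant is added to all rewards. Then for any arm $b$, any $z$ and any $v>0$,
\begin{equation}\label{eq:invariance}
\PP\big(A,\ |\hat\mu_b(x+1)-z|\le v\big)\le v\sqrt x\,\PP(A).
\end{equation}
Indeed, the noises $\zeta_1,\dots,\zeta_x$ of the first $x$ rounds are i.i.d.\ standard Gaussian. By Definition~\ref{def:adm}(i), adding a constant to all of them shifts the estimates by that constant and leaves the pulled arms unchanged. Let $\bar\zeta$ be their average. Then $\mathbf 1_A$ and $\hat\mu_b(x+1)-\bar\zeta$ are functions of the residuals $\zeta_s-\bar\zeta$. The residuals are independent of $\bar\zeta$, whose density is at most $\sqrt{x/(2\pi)}$. This proves~\eqref{eq:invariance}. Mistakes, descents and $\tau'$ are all unchanged by such a shift.

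\paragraph{Step 5: a recursion on the number of descents.}
Fix $0\le j\le q$ and $t\in[2KH,T]$, and let $n=\lfloor(t-1)/K\rfloor\ge t/(2K)$. We work on $\Omega\cap\{\tau'>t,\ d(t)\le j\}$. Let $y$ be the least element of $\mathcal D$ such that $(y,t]$ contains no mistake. Let $x\ge y$ be the least element of $\mathcal D$ such that $(x,t]$ contains no mistake and no descent. Both are at most $2t$. There are $\lesssim1$ possible pairs $(x,y)$, so we fix one.

Let $A_y$ be the sure event if $y=H$, and otherwise the event that $(y/2,y]$ contains a mistake. Let $A'_H=A_H$, and for $x>H$ let $A'_x=A_x\cup\{\tau'>x/2,\ d(x/2)\le j-1\}$. By minimality of $y$ and $x$, both $A_y$ and $A'_x$ hold. By Proposition~\ref{prop:exploit} and Markov's inequality,
$$
\PP(A_y)\le CH/y,\qquad\PP(A'_x)\le CH/x+F_{j-1}(x/2)\mathbf 1\{x>H\}.
$$
If $x>n$, we simply bound the probability by $\PP(A'_x)\lesssim\PP(A'_x)\,x/t$.

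Assume now that $x\le n$, and consider the record round $t_n\in(n,t]$ defined in Appendix~\ref{app:ub1}. It precedes $\tau'$ and is not a mistake, so it is heavy. Fix the arm $a$ that it pulls and its leader $b\ne a$, at the cost of a factor $K^2$. Let $z=\mu_a$. By Proposition~\ref{prop:rates}(b), $|\hat\mu_b(t_n)-z|\le v_n$, so this round has level $z$. We record two consequences.
\begin{enumerate}[label=(\Alph*)]
\item Every heavy round in $(x,t_n]$ has $\hat\mu^\star\le z+v_n$, since this interval contains no descent.
\item If an arm $k$ with mean $z$ is pulled at a count $i\in\mathcal D$, $i\ge y$, by round $t_n$, then $\mathcal T_k(y,i)$ holds. Indeed, its pulls at counts in $(y,i]$ are heavy rounds in $(y,t_n]$, and they have level $z$ by Step~1. By Step~2, they split into at most $q+1$ runs along which $\hat\mu^\star$ is nondecreasing. It remains to apply~\eqref{eq:level} to the last pull of each run.
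\end{enumerate}
In particular $\mathcal T_a(y,n)$ holds. We distinguish three cases, according to how $b$ obtained its estimate.

\emph{Case 1: $b$ is not pulled in $(x,t_n)$.} Then $|\hat\mu_b(x+1)-z|\le v_n$. By (A), $Y_{a,u}\le v_n$ for all $u\in(x,n]$. Condition on the first $x$ rewards of each arm, which determine the first $x$ rounds. Lemma~\ref{lem:persist}(a) and~\eqref{eq:invariance} bound the probability by
$$
v_n\sqrt x\,\PP(A'_x)\cdot Cxv_xv_n\lesssim\PP(A'_x)\,x/t .
$$

\emph{Case 2: $N_b(t_n)\le H$.} Then one of the first $H$ estimates of $b$ is within $v_n$ of $z$, which has probability at most $H^{3/2}v_n$. This event and $A_y$ are determined by the first $y$ rewards of each arm. The probability of their intersection is at most the geometric mean of their probabilities. Applying~\eqref{eq:telescope} to $a$, the probability of this case is
$$
\lesssim\big(H^{5/2}v_n/y\big)^{1/2}\sqrt{y/n}\lesssim H^2t^{-3/4}.
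$$

\emph{Case 3: $N_b(t_n)>h$, where $h=\max\{H,N_b(x+1)\}$.} Then the estimate of $b$ is good, so $\mu_b=z$. By (A), arm $b$ realizes the event of Lemma~\ref{lem:persist}(b) from the count $h\le n$, with threshold $v_n$. Given all rewards of the other arms, $h$ is a stopping time for the rewards of $b$. Given also the first $h$ rewards of $b$, this event therefore has probability at most $Chv_h\sqrt{v_n}\lesssim\sqrt h\,t^{-1/4}$ on $\{|Y_{b,h}|\le v_h\}$.

Let $i\ge y$ be the least element of $\mathcal D$ with $h\le2i$. Either $i=y$, or $i<h$ and $\mathcal T_b(y,i)$ holds by (B). The value of $i$, the events $A_y$ and $\mathcal T_a(y,n)$, and the event $\mathcal T_b(y,i)$ when $i>y$, are all determined by the variables on which we conditioned. Given the first $y$ rewards of each arm, the two events $\mathcal T$ are independent. So~\eqref{eq:telescope} bounds the probability of this case by
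$$
\lesssim\sum_{i\in\mathcal D,\ y\le i\le n}\PP(A_y)\sqrt{y/n}\,\sqrt{y/i}\cdot\sqrt{2i}\,t^{-1/4}\lesssim Ht^{-3/4}.
$$

The three cases are exhaustive. Adding $\PP(\Omega^c)$, we obtain
$$
F_j(t)\lesssim H^2t^{-3/4}+\sum_{x\in\mathcal D,\ H<x\le2t}\frac xt\,F_{j-1}(x/2).
$$
This also holds trivially for $t<2KH$. Since $q$ is a constant, induction on $j$ gives $F_q(t)\lesssim H^2t^{-3/4}$ for all $t\le T$. By Steps~1 and~2, $\PP(\tau>t)\le F_q(t)+C/T$. Summing over $t$ yields $\EE[\min(\tau,T)]\lesssim T^{1/4+2\xi}$, and $\xi$ is arbitrary. \qed

\section{Proofs of Section~\ref{sec:plateau}}\label{app:plateau}

\subsection{Proof of Theorem~\ref{thm:linear}}

The modes of $\bmu$ are the arms $4$ and $7$. Let $Q$ be the set of vectors with distinct entries that lie within sup-distance $1$ of $(0,0,-100,-3,-103,-103,-103)$. Every $\bth\in Q$ has leader $\ell\in\{1,2\}$ and modes $\ell$ and $4$. We show that every optimal solution to $P_{GL}(2,\bth)$ vanishes on $\{5,6,7\}$. Define
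$$
\kappa(\bet)=\min_{\lambda_3\ge\lambda_4}\ \tfrac12\big[\eta_3(\theta_3-\lambda_3)^2+\eta_4(\theta_4-\lambda_4)^2\big].
$$
The minimum is attained at some $\lambda_3=\lambda_4=z\in[\theta_3,\theta_4]$. We claim that $\bet\ge0$ is feasible if and only if
\begin{equation}\label{eq:feasible}
\eta_k\Delta_k^2/2\ge1\ \text{ for }k\in\{1,2,3,4\}\setminus\{\ell\},\qquad\eta_k\Delta_k^2/2+\kappa(\bet)\ge1\ \text{ for }k\in\{5,6,7\}.
\end{equation}
For necessity, raising an arm $k\le4$, $k\ne\ell$, slightly above $\theta^\star$ leaves at most two modes. So does raising an arm $k\ge5$ while setting arms $3$ and $4$ to $z$. For sufficiency, let $\bla\in\mathcal B(2,\bth)$. If $\lambda_k\ge\theta^\star$ for some $k\le4$ other than $\ell$, the first condition applies. Otherwise $\ell$ is a mode of $\bla$, and so is some leaf $k\ge5$ with $\lambda_k>\theta^\star$. Then arm $4$ is not a mode, so $\lambda_3\ge\lambda_4$ and the second condition applies.

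Let $\bet$ be optimal and let $s=(1-\kappa(\bet))_+$. The arms $5,6,7$ have gaps at most $105$, so by~\eqref{eq:feasible} they cost at least $6s/105$ in total. Set their rates to zero, and add $4s/(\theta_4-\theta_3)^2$ to both $\eta_3$ and $\eta_4$. The function $\kappa$ is superadditive, so it increases by at least $s$, and the new vector is feasible. The added cost is
$$
\frac{4s(\Delta_3+\Delta_4)}{(\theta_4-\theta_3)^2}\le\frac{428\,s}{95^2},\qquad\text{and}\qquad\frac{428}{95^2}<\frac6{105}.
$$
Optimality therefore forces $s=0$, and then $\eta_5=\eta_6=\eta_7=0$.

Consider the event that $|Y_{k,i}|\le1$ for all $k\le6$ and $i\ge1$, and that $|X_{7,i}+103|\le1$ for all $i\le f(T)$. By Lemma~\ref{lem:corridor}(b), it has probability at least $ce^{-Cf(T)}$. On this event, as long as arm $7$ has been pulled only in forced rounds, every round $t\le T$ that is not forced has $\hat\bmu(t)\in Q$ and does not pull arm $7$. Hence arm $7$ is pulled at most $f(T)$ times. All other arms have gap at least one, which concludes the proof. \qed

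\subsection{Proof of Proposition~\ref{prop:leader}}

We use the notation of Appendix~\ref{app:lb2}. Replace $E_a\cap E_b$ by the event that $|Y_{a,i}|\le\psi(i)$ and $|Y_{b,i}|\le\psi(i)$ for all $i\ge1$. It has positive probability by Lemma~\ref{lem:corridor}(b). On its intersection with $E_0$, we show again by induction that arms outside $\{a,b\}$ are pulled only in forced rounds.

In a round $t\le T$ that is not forced, \eqref{eq:parked} holds as before. Let $i$ be the smaller of the counts of $a$ and $b$. Then $\hat\Delta_r\le2\psi(i)$, and both arms have rate at least $2/\hat\Delta_r^2$. The one with count $i$ therefore has
$$
N_k(t)/\eta_k\le\Lambda(i)^2/8<\min\{\ln t,\Lambda(T)^2/2\}.
$$
So the round explores $a$ or $b$. It follows that $R(\bmu,T)\ge c\,(T-f(T))\,\PP(E_0)=T^{1-o(1)}$. \qed

\subsection{Proof of Corollary~\ref{cor:forced}}

Let $\bmu=(\Delta,0,\dots,0)$ with $\Delta>0$. This instance has one mode, and $C(m,\bmu)\le2K/\Delta$ because the classical rates are feasible. If $f(t)=o(\ln t)$, the regret is polynomial by Proposition~\ref{prop:lb2}. Otherwise there is $c_0>0$, depending only on $f$, such that $f(t)\ge c_0\ln t$ for infinitely many $t$. For each such $t$ large enough, every arm has been pulled at least $c_0\ln t$ times by round $2t$. Hence $\limsup_TR(\bmu,T)/\ln T\ge c_0\Delta$, which exceeds $C(m,\bmu)$ when $\Delta$ is large. \qed

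\end{document}
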